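\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Formula size and computing time for power utility in regime-switching jump models with nonlinear wealth dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how explicit the value function for utility of terminal wealth can be in a pure-jump market with $n$ regimes. The horizon is at most one, the coefficients are bounded and non-degenerate, and the price jumps come from a fixed finite set and may depend on the regime being entered. With logarithmic utility, or without frictions, $b\ge\log_2n$ binary digits can be computed in time $n^2b^{O(1)}$. For power utility with a rational exponent, a fixed borrowing spread or short-selling fee, however small, changes the answer. For fixed $\kappa$, the smallest piecewise exponential-polynomial formula (real exponents, one partition for all regimes) with error $n^{-\kappa}$ has worst-case size $n^{\log_2\kappa+O(1)}$, where the $O(1)$ is uniform in $\kappa$. For error $2^{-n}$ the size is $n^{\Theta(\log n)}$. Policy iteration attains these bounds. Under the strong exponential time hypothesis, they are also the optimal running times for computing the value at a single horizon.
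\end{abstract}

\section{Introduction}

The aim of this paper is to determine how far explicit solutions of the utility maximization problem can be pushed in a pure-jump market whose wealth equation contains a margin payment, such as a spread between the borrowing and lending rates or a fee on short positions.

Junca and Serrano \cite{JS} carried the duality method of Cuoco and Liu \cite{CL} over to such markets. They find optimal portfolios explicitly in two situations: logarithmic utility with random coefficients \cite[Theorem 5.2]{JS}, and power utility with deterministic coefficients \cite[Theorem 5.5]{JS}. For logarithmic utility and two regimes they also express the value function as an exponential polynomial in the horizon \cite[Corollary 5.3]{JS}. The natural next case has all three ingredients at once: power utility, finitely many regimes and a margin payment.

Without the margin payment, much is known. Markets driven by the transitions of a Markov chain were studied by Norberg \cite{Nor}, and L\'opez and Serrano \cite{LS} apply duality to Markov-modulated jumps. Andruszkiewicz, Davis and Lleo \cite{ADL} treat risk-sensitive investment with price jumps at regime changes. Choulli and Yin \cite{CY} describe log-optimal portfolios in general switching semimartingale models. These works characterize optimal strategies. We are not aware of an earlier lower bound on the size of an explicit solution in such models.

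Our main result, Theorem \ref{main}, gives such a bound together with a matching algorithm. We consider terminal wealth, horizons $T\le1$, a fixed finite set of jump sizes, and $n$ regimes with bounded, non-degenerate coefficients. The jump sizes, the utility exponent and the spreads are fixed and rational; short selling or borrowing may also be forbidden. A \emph{formula} splits the range of $T$ into intervals and gives, on each of them, a real exponential polynomial for every regime. Its \emph{size} is its number of coefficients. The worst-case sizes are as follows, for fixed $\kappa$ and large $n$.
\begin{center}
\begin{tabular}{l|c|c}
 & error $n^{-\kappa}$ & error $2^{-n}$\\ \hline
logarithmic utility, with or without margin payment & $O(\kappa n\log n)$ & $O(n^2)$\\
power utility, no margin payment or constraint & $O(\kappa n\log n)$ & $O(n^2)$\\
power utility with margin payment & $n^{\log_2\kappa+O(1)}$ & $n^{\Theta(\log n)}$
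\end{tabular}
\end{center}
In the last row, up to a fixed power of $n$ overall, each doubling of the number of correct digits costs a factor $n$. These bounds are unconditional. Under the strong exponential time hypothesis, the last row is also the time needed by any algorithm to compute the value at $T=1$. This excludes closed forms of any other kind that could be evaluated in time polynomial in $n$ and the number of digits.

The exponent has a simple source. The kink of the margin payment makes the Hamiltonian non-analytic, while risk aversion keeps its gradient Lipschitz. Near the kink, the gain from trading is the square of the positive part of a difference of continuation values. A layer of about $m$ regimes can therefore multiply the frequency of an oscillation by $m$, at the price of squaring its amplitude. Conversely, one step of policy iteration squares the error and multiplies the number of pieces by about $n$.

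The closest work on the complexity side is that of Kawamura \cite{Kaw} and of Kawamura, Ota, R\"osnick and Ziegler \cite{KORZ}, who prove hardness for Lipschitz and for smooth differential equations. From them we take layered integration, cancelling pulses and, in the case of \cite{KORZ}, amplitudes that decay doubly exponentially. Their right-hand sides are polynomial-time functions designed for the purpose, and the dependence on time supplies the enumeration. Here the system is autonomous and monotone, and its nonlinearity is dictated by the utility function, so the market has to generate its own clock. We also use repeated folding as in Telgarsky \cite{Tel} and the splitting of variables into blocks as in P\u atra\c scu and Williams \cite{PW}. Majumdar, Salamati and Soudjani \cite{MSS} earlier embedded linear systems in controlled Markov chains. The upper bounds rest on the identification of policy iteration with Newton's method \cite{PB} and on the Taylor method for analytic equations, see e.g.\ \cite{PG}.

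The paper is organized as follows. Section 2 sets up the market and reduces the problem to ordinary differential equations. Section 3 states the standing assumption and the results. Section 4 proves the upper bounds, and Section 5 constructs the examples that give the lower bounds.

\section{Market model, nonlinear wealth dynamics and value function}

Fix a finite set $E\subset(-1,\infty)\setminus\{0\}$ of rational jump returns that contains numbers of both signs. A \emph{market} consists of finitely many regimes $i$, interest rates $r_i$, drifts $\mu_i$ and intensities $\lambda_{ii'}(y)\ge0$, $y\in E$. While the regime $\eps(t)$ equals $i$, the stock price grows at rate $\mu_i$. At rate $\lambda_{ii'}(y)$ the regime becomes $i'$ and the price is multiplied by $1+y$. We put $\lambda_i:=\sum_{i',y}\lambda_{ii'}(y)$. The jump times and the marks $(i',y)$ form a marked point process with local characteristics, as required in \cite[Section 3]{JS}, and we use its natural filtration.

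Let each of $\delta_0,\delta_1$ be a non-negative rational or $+\infty$. The margin payment function is
\[
g(\pi):=-\delta_0\pi^--\delta_1(\pi-1)^+,\qquad \infty\cdot0:=0.
\]
Thus $\delta_0$ is the short-selling fee, $\delta_1$ is the borrowing spread, and an infinite value is a prohibition. Examples 5.6 and 5.7 of \cite{JS} correspond to $(\delta_0,\delta_1)=(\infty,R-r)$ and $(r^L-r,\infty)$.

Let $I:=\{\pi:1+\pi y>0\text{ for all }y\in E\}$, a bounded open interval containing $[0,1]$. A portfolio is a predictable process with values in $\Pi:=I\cap\{g>-\infty\}$. Its wealth satisfies $V_0=x>0$ and
\[
dV_t=V_{t-}\Bigl\{\rho_{\eps(t)}(\pi_t)\,dt+\pi_t\int_Ey\,N(dy,dt)\Bigr\},\qquad \rho_i(\pi):=r_i+g(\pi)+\pi(\mu_i-r_i),
\]
where $N$ counts the price jumps. Fix a rational $\gamma<1$. Let $U(x)=x^\gamma/\gamma$ if $\gamma\neq0$, and $U(x)=\ln x$ if $\gamma=0$. The value function is
\[
\vartheta_i(x,T):=\sup_\pi\Exp[U(V_T)\mid\eps(0)=i].
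\]

For $\gamma=0$ the optimal portfolio is myopic, as in \cite[Theorem 5.2]{JS}. Then $\vartheta_i(x,T)=\ln x+v_i(T)$, where $v(0)=0$ and, with $Q$ the generator of $\eps$,
\begin{equation}\label{logode}
v'=Qv+\bar\rho,\qquad \bar\rho_i:=\max_{\pi\in\Pi}\Bigl\{\rho_i(\pi)+\sum_{i',y}\lambda_{ii'}(y)\ln(1+\pi y)\Bigr\}.
\end{equation}
For $\gamma\ne0$ define, on $\mathcal O:=(0,\infty)\times\R\times(0,\infty)^E$,
\[
\Ham(a,\beta,A):=\gamma\max_{\pi\in\Pi}\Bigl\{ag(\pi)+\beta\pi+\frac1\gamma\sum_yA_y(1+\pi y)^\gamma\Bigr\}.
\]
Put $h(\pi):=\beta+\sum_yA_yy(1+\pi y)^{\gamma-1}$ and
\[
h_0:=\infty,\quad h_1:=h(0)+\delta_0a,\quad h_2:=h(0),\quad h_3:=h(1),\quad h_4:=h(1)-\delta_1a,\quad h_5:=-\infty.
\]
We have $h_0\ge\dots\ge h_5$, and each finite $h_s$ is a linear form in $(a,\beta,A)$ in which $\beta$ has coefficient one.

\begin{lemma}\label{regular}
The function $\Ham$ is $C^1$ with locally Lipschitz gradient. On each non-empty region $\{h_s\ge0\ge h_{s+1}\}$, $0\le s\le4$, the gradient agrees with a map $\Gamma_s$ that is analytic on all of $\mathcal O$. If $\delta_0=\delta_1=0$, then $\Ham$ is analytic.
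\end{lemma}

\begin{proof}
On $I$ we have $h'<0$, and $h$ decreases from $+\infty$ to $-\infty$. So its inverse is analytic, jointly with the parameters. The maximizer $\hat\pi$ is unique, and on the five regions it equals
\[
h^{-1}(-\delta_0a),\qquad 0,\qquad h^{-1}(0),\qquad 1,\qquad h^{-1}(\delta_1a).
\]
Hence $\hat\pi$ is locally Lipschitz, and it is analytic if $\delta_0=\delta_1=0$. The envelope theorem gives $\nabla\Ham=(\gamma g(\hat\pi),\gamma\hat\pi,((1+\hat\pi y)^\gamma)_{y\in E})$. On each region only one affine piece of $g$ is used.
\end{proof}

Let $L_iv:=\bigl(v_i,(\mu_i-r_i)v_i,(\sum_{i'}\lambda_{ii'}(y)v_{i'})_{y\in E}\bigr)$ and consider
\begin{equation}\label{ode}
v_i'=F_i(v):=(\gamma r_i-\lambda_i)v_i+\Ham(L_iv),\qquad v_i(0)=1.
\end{equation}
The field $F$ is positively homogeneous. It is also cooperative, that is, $\partial F_i/\partial v_{i'}\ge0$ for $i'\ne i$. By the comparison principle the solution is global, and
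\begin{equation}\label{apriori}
e^{-ct}\le v_i(t)\le e^{ct},\qquad c:=\max_i|F_i(1,\dots,1)|.
\end{equation}
The following verification result is standard.

\begin{lemma}
For $\gamma\neq0$ we have $\vartheta_i(x,T)=v_i(T)x^\gamma/\gamma$. An optimal portfolio $\hat\pi_t$ is the maximizer in $\Ham(L_{\eps(t-)}v(T-t))$.
\end{lemma}

\begin{proof}
Let $\hat V$ be the wealth of $\hat\pi$, let $V$ be the wealth of any portfolio $\pi$, and put $H_t:=v_{\eps(t)}(T-t)\hat V_t^{\gamma-1}$. By the product rule and \eqref{ode}, the drift of $HV$ in regime $i$ is $HV$ times
\[
\rho_i(\pi)-\rho_i(\hat\pi)+(\pi-\hat\pi)\sum_{i',y}\lambda_{ii'}(y)\,y(1+\hat\pi y)^{\gamma-1}\frac{v_{i'}}{v_i}.
\]
This is non-positive by the first-order condition for $\hat\pi$, so $HV$ is a positive supermartingale. The process $H\hat V$ is a local martingale. It is bounded by an exponential of the number of jumps, whose intensity is bounded, so it is a martingale. Now take expectations in $U(V_T)\le U(\hat V_T)+H_T(V_T-\hat V_T)$ and in $U(\hat V_T)=H_T\hat V_T/\gamma$.
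\end{proof}

For every $\gamma$, then, the value function is determined by the curve $v$.

\section{Main assumption and main result}

Let $\M_n$, $n\ge2$, be the class of markets with at most $n$ regimes that satisfy
\begin{equation}\tag{A}\label{stand}
0\le r_i\le\Lambda,\qquad|\mu_i|\le\Lambda,\qquad\Lambda^{-1}\le\sum_{i'}\lambda_{ii'}(y)\le\Lambda\qquad\text{for all }i\text{ and }y\in E.
\end{equation}
Here $\Lambda$ is a fixed constant, sufficiently large in terms of $E$ and $\gamma$. The stock can jump both up and down in every regime, and the expected number of jumps in $[0,1]$ is bounded independently of $n$. From now on $\log$ has base two. Constants $C$ may change from line to line, and they depend only on $E,\gamma,\delta_0,\delta_1,\Lambda$.

A \emph{formula} $f=(f_i)$ consists of a partition of $[0,1]$ into intervals and, on each interval and for each regime $i$, a finite sum $f_i(T)=\sum_aP_a(T)e^{aT}$ with real exponents $a$ and real polynomials $P_a\neq0$. Its \emph{size} is the sum of $1+\deg P_a$ over all intervals, regimes and exponents. Its \emph{error} is $\max_i\sup_{[0,1]}|f_i-v_i|$.

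When an algorithm is asked for error $2^{-b}$ with $b\ge\log n$, the parameters of the market are binary fractions with $O(b)$ digits. Further digits are irrelevant: by Gronwall's inequality, changing each parameter by at most $\zeta$ within $\M_n$ changes $v$ on $[0,1]$ by at most $Cn\zeta$. Time is measured in bit operations on a random access machine.

We use two standard hypotheses \cite{IP}. The exponential time hypothesis (ETH) excludes algorithms for 3-SAT with $N$ variables that run in time $2^{o(N)}$. The strong one (SETH) says that there is no $\eta>0$ such that, for every $q$, $q$-SAT can be solved in time $O(2^{(1-\eta)N})$. SETH implies ETH.

\begin{theorem}\label{main}
Suppose $\gamma\ne0$ and $\delta_0+\delta_1>0$. There is a constant $C$ such that the following assertions hold for every $\kappa\ge2$.
\begin{itemize}
\item[(a)] For every market in $\M_n$, a piecewise polynomial formula with error at most $n^{-\kappa}=2^{-b}$ can be computed in time $n^{\log\kappa+4}\,b^{C\log\kappa}$. Its size obeys the same bound.
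\item[(b)] For all $n$ sufficiently large in terms of $\kappa$, there is a market in $\M_n$ for which every formula with error at most $n^{-\kappa}$ has size at least $n^{\log\kappa-C}$.
\item[(c)] Under SETH, no algorithm computes $v(1)$ within $n^{-\kappa}$, for all $n$ and all markets in $\M_n$, in time $O(n^{\log\kappa-C})$.
\item[(d)] For error $2^{-n}$, the worst-case size of the smallest formula is $n^{\Theta(\log n)}$. Time $n^{O(\log n)}$ suffices to compute $v(1)$ within $2^{-n}$, and under ETH time $n^{o(\log n)}$ does not.
\end{itemize}
\end{theorem}

Both hypotheses of the theorem are needed.

\begin{prop}\label{easy}
Suppose $\gamma=0$ or $\delta_0=\delta_1=0$. For every market in $\M_n$ and $b\ge\log n$, a formula with error at most $2^{-b}$ and size $O(nb)$ can be computed in time $n^2b^{O(1)}$.
\end{prop}

\begin{remark}
We allow $\lambda_{ii}(y)>0$ only for convenience. Taking two copies of each regime and letting every jump change the copy leaves $v$ unchanged. So the lower bounds also hold if prices jump only at regime changes, as in \cite[Example 3.1]{JS}. Our examples do use dependence between the size of a jump and the regime being entered. We make no claim for the smaller class of \cite{LS}, in which the two are independent given the current regime. Note also that the theorem concerns high precision: at a fixed error, Euler's scheme takes a number of steps independent of $n$.
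\end{remark}

\section{Policy iteration approach and upper bounds}

We use the maximum norm on vectors and the induced norm on matrices. Let $\gamma\ne0$. By \eqref{apriori} and \eqref{stand}, a neighbourhood of $v([0,1])$ of fixed radius lies in a box $\B=[1/C,C]^n$. The maps $L_i$ have norm at most $C$. They send $\B$ into a fixed compact box $\K\subset\mathcal O$, at a fixed distance from its boundary. By Lemma \ref{regular}, $F$ and $DF$ are bounded and Lipschitz on $\B$, uniformly in $n$. Homogeneity gives $F(w)=DF(w)w$, so
\begin{equation}\label{newton}
\|F(v)-DF(w)v\|\le C\|v-w\|^2,\qquad v,w\in\B.
\end{equation}

We need three standard facts, see \cite{Tre,BPR}.
\begin{itemize}
\item[(i)] A function analytic on $\K$ is approximated within $2^{-b}$, on a fixed complex neighbourhood of $\K$, by a tensor Chebyshev interpolant of degree $O(b)$.
\item[(ii)] The real roots of a non-zero rational polynomial can be approximated in time polynomial in its length and the number of digits required.
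\item[(iii)] A polynomial $P$ of degree $e$ satisfies Markov's inequality $\sup_{[0,1]}|P'|\le2e^2\sup_{[0,1]}|P|$.
\end{itemize}
The dimension of $\K$ is fixed and $h^{-1}$ can be evaluated by bisection. Hence the interpolants of the maps $\Gamma_s$ can be computed, with coefficients of $O(b)$ digits, in time $b^{O(1)}$.

\begin{proof}[Proof of Theorem \ref{main}(a)]
We maintain a piecewise polynomial $w:[0,1]\to\B$, not necessarily continuous, with binary breakpoints. When a piece is rescaled to $[0,1]$, the polynomials on it have degree $O(b)$ and coefficients of $O(b)$ digits. The working precision $\zeta$ is a small constant times $2^{-b}$. One round has four steps.

\emph{Step 1: cutting.} On each piece consider the at most $4n$ polynomials $h_s(L_iw(t))$ with $h_s$ finite. Round their coefficients, approximate their real roots to $O(b)$ digits, and cut there. This gives $O(nb)$ subintervals. By (iii), on each subinterval each of the polynomials is $\ge-\zeta$ throughout or $\le\zeta$ throughout. Since $h_0=\infty$ and $h_5=-\infty$, for each $i$ we find an $s$ with $h_s\ge-\zeta$ and $h_{s+1}\le\zeta$ throughout the subinterval.

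\emph{Step 2: linearizing.} A shift of $\beta$ by at most $\zeta$ moves $L_iw(t)$ into the region with this index $s$. Hence $\Gamma_s(L_iw)$ is within $C\zeta$ of $\nabla\Ham(L_iw)$. Substituting $L_iw$ into the interpolant of $\Gamma_s$ gives a piecewise polynomial matrix $M(t)$ of degree $O(b^2)$ with $\|M-DF(w)\|\le C\zeta$.

\emph{Step 3: solving.} Apply $O(b)$ Picard iterations on $[0,1]$ to $z'=Mz$, $z(0)=(1,\dots,1)$. The error after $l$ iterations is at most $C^l/l!$. So we obtain $z$ within $\zeta$, as a piecewise polynomial of degree $e=O(b^3)$ with the same breakpoints as $M$.

\emph{Step 4: reducing the degree.} Cut each piece into a power of two of equal parts, between $4e^2$ and $8e^2$ in number. By (iii), applied repeatedly, the Taylor polynomial of degree $O(b)$ has error at most $\zeta$ on each part. Round its coefficients, and call the result $w^{\rm new}$.

By \eqref{newton} and Gronwall's inequality,
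\[
\sup\|w^{\rm new}-v\|\le C_1\bigl(\sup\|w-v\|^2+\zeta\bigr).
\]
Take $C_1$ so large that every curve within $1/(2C_1)$ of $v$ lies in $\B$, and let $\zeta:=2^{-b}/(4C_1^2)$. Euler's scheme provides a piecewise constant start with $O(n)$ pieces and error at most $1/(2C_1n)$. By induction, the error after $l$ rounds is at most $\max(2^{-b},n^{-2^l})/(2C_1)$. So $\lceil\log\kappa\rceil$ rounds suffice.

Each round multiplies the number of pieces by at most $nb^C$ and lengthens the breakpoints by $O(b)$ digits. Within a round, the only non-binary denominators come from the $O(b)$ integrations in Step 3, and they divide $(e!)^{O(b)}$. Thus all numbers have $b^{O(1)}$ digits, and the work per new piece is $n^2b^{O(1)}$. The total is at most $n^3b^C(nb^C)^{\lceil\log\kappa\rceil}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{easy}]
If $\gamma=0$, compute $\bar\rho$ by bisection. Since $\|Q\|$ and $\|\bar\rho\|$ are at most $C$, the Taylor polynomial of degree $O(b)$ of the solution of \eqref{logode} suffices.

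If $\gamma\ne0$ and $\delta_0=\delta_1=0$, replace $\Ham$ by its interpolant. The resulting polynomial field is bounded by $C$ on a complex neighbourhood of $\B$ of fixed radius. Its solutions starting in $\B$ are therefore holomorphic and bounded on a disc whose radius $t_0$ is independent of $n$ and $b$. So $O(1)$ Taylor steps of length $t_0/2$ and order $O(b)$ suffice. In each step the coefficients are found by $O(b)$ Picard iterations on truncated power series, at cost $n^2b^{O(1)}$.
\end{proof}

\section{Examples and lower bounds}

Throughout this section $\gamma\neq0$ and $\delta_0+\delta_1>0$. We write $x_+^2:=(x^+)^2$. The norm of a linear form is the sum of the absolute values of its coefficients.

\subsection{Circuits}

A \emph{circuit} of depth $D\ge1$ is a finite set of gates $G=G_0\cup\dots\cup G_D$, divided into disjoint levels. A gate $j\in G_d$ has an initial value $x_j\in\{0,1\}$ and a rational linear form $\ell_j$ in the variables of $G_{d-1}$, with $\ell_j=0$ if $d=0$. It produces the function
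\[
X_j(s):=x_j+\int_0^s\ell_j(X(s'))_+^2\,ds',\qquad0\le s\le1.
\]
A \emph{signal} of level $d$ is a linear form evaluated at $(X_j)_{j\in G_d}$. The circuit has \emph{weight} $W\ge2$ if $|G|\le W$ and, for $j\in G_d$, both $\|\ell_j\|$ and $\sup|X_j|$ are at most $W^d$.

We put the constant gate $1$ on every level. Let $Y$ be a signal of level $d$, and let $S(x)=c_0+\sum_lc_l(x-\xi_l)_+^2$ be a quadratic spline. Then $\int_0^sS(Y)$ is a signal of level $d+1$. It needs one gate per term, and its norm $\sum_{l\ge0}|c_l|$ does not depend on $Y$.

Let $\Delta$ be the triangle wave of period 2 with $\Delta(x)=x$ on $[-\frac12,\frac12]$ and $\Delta(1-x)=\Delta(x)$. Given an even $m\ge16$, let $\tilde\Delta$ be its convolution with the tent-shaped probability density on $[-m^{-2},m^{-2}]$. Define the \emph{clocks}
\[
T_0(s):=s,\qquad T_d(s):=\tilde\Delta(m^ds),\quad d\ge1.
\]

\begin{lemma}\label{clock}
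For $1\le k\le m+1$ there is a circuit of depth $k+1$ and weight $m^C$, with $O(k^2m)$ gates, in which each $T_d$, $d\le k$, is a signal of norm at most $m^{d+C}$ on every level above $d$.
\end{lemma}

\begin{proof}
Let $S(x):=\tilde\Delta'(mx)$. Since $\tilde\Delta'$ is even with period 2 and $m$ is even, $S$ has period 2 and $S(1-x)=S(x)$. Hence $S\circ\Delta=S$. Where $\tilde\Delta\ne\Delta$, both lie within $m^{-2}$ of the same point $\pm\frac12$, and $S$ is constant on these neighbourhoods. So $S\circ\tilde\Delta=S$ as well, and
\[
T_{d+1}(s)=m^{d+1}\int_0^sS(T_d),\qquad d\ge0.
\]
On $[-1,1]$ the function $S$ is a quadratic spline with $O(m)$ terms and coefficients $O(m^6)$. On each level we build $T_0=\int_0^s1$, and we build $T_{d+1}$ from the copy of $T_d$ on the level below.
\end{proof}

The clocks run through all $k$-tuples of digits in base $m$. Three more levels turn them into an exhaustive search.

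\begin{lemma}\label{sat}
Consider a CNF formula with $N$ variables, and let $M:=2^{\lceil N/k\rceil}$ and $m:=16M$. Suppose that $k$ and the number of clauses are at most $m$. In time $m^C$ one can construct a circuit of depth $k+4$ and weight $m^C$, with $O(k^2m)$ gates, that has a top-level gate $\Phi$ with the following property. If the CNF is unsatisfiable, then $\Phi\equiv0$. Otherwise $\Phi\ge m^{-Ck}$ on $[\frac12,1]$.
\end{lemma}

\begin{proof}
Start from the clocks $T_0,\dots,T_{k+1}$. Split the variables into $k$ blocks of equal size, adding dummies if needed, and number the assignments of each block by $a=1,\dots,M$. Let $I_a:=[2a/m,(2a+2)/m]\subset(0,\frac14]$. Let $\chi_a$ be the convolution of the indicator of $I_a$ with the quadratic B-spline probability density on $[-m^{-k-1},m^{-k-1}]$. Then $\chi_a'$ is a quadratic spline with $O(1)$ terms and coefficients $m^{O(k)}$. Since $\chi_a$ vanishes near $0$ and $\pm\frac12$, differentiation shows that
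\[
Y_{d,a}(s):=m^d\int_0^s\chi_a'(T_d)=\Delta'(m^ds)\,\chi_a(\Delta(m^ds)),\qquad1\le d\le k.
\]
We build these signals on level $k+2$. For a clause $c$, let $Y_c$ be the sum of the $Y_{d,a}$ for which assignment $a$ of block $d$ satisfies $c$. Then $|Y_c|\le k$, because $\sum_a\chi_a\le1$. Put also $Y_0:=0$.

Divide $[0,1]$ into \emph{cells} of length $2m^{-k-1}$, each with the local coordinate $x=m^{k+1}s\bmod2$. The \emph{core} of a cell is $\{\frac18\le x\le\frac{15}8\}$. The signal $Y_{d,a}$ can vary only when $m^ds$ is within $m^{-k-1}$ of $(2/m)\Z$, and then $m^{k+1}s$ is within $1/m$ of $2\Z$. So on each core every $Y_{d,a}$ is a constant in $\{0,\pm1\}$, and for each $d$ at most one of them is non-zero.

Let $R:=4(k+1)$ and $P_\pm:=1-R(\frac12\mp T_{k+1})\le1$. For every clause $c$, and for $c=0$, define the signal $Z_c$ of level $k+3$, and then the gate $\Phi$, by
\[
Z_c:=\int_0^s\bigl[(P_+-Y_c)_+^2-(P_--Y_c)_+^2\bigr],\qquad\Phi:=\int_0^s\Bigl(Z_0-\sum_{c\ne0}Z_c\Bigr)_+^2.
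\]
The two pulses in $Z_c'$ vanish unless $\pm T_{k+1}>\frac14$. So they are supported in $\frac14\le x\le\frac34$ and $\frac54\le x\le\frac74$, inside the core. They are translates of each other, since $\tilde\Delta(x+1)=-\tilde\Delta(x)$. Hence $Z_c\ge0$, and $Z_c$ vanishes at the ends of every cell.

Suppose the CNF is unsatisfiable. On a given core the non-zero $Y_{d,a}$ define a partial assignment, which fails to satisfy some clause $c$. Then $Y_c=0$ on the core and $Z_c=Z_0$ on the cell. Thus $\Phi'=0$ on every cell.

Suppose $(a_1,\dots,a_k)$ is a satisfying assignment. Consider the cell that starts at $\sum_d2a_dm^{-d-1}$, which lies in $[0,\frac12]$. On it $m^ds\in2\Z+I_{a_d}$ for all $d\le k$. So on its core $Y_{d,a_d}=1$ and $Y_c\ge1$ for every clause. Therefore $\Phi'=Z_0^2$ on this cell. Since $m^{-2}\le1/(2R)$, we have $P_+\ge\frac12$ for $|x-\frac12|\le1/(2R)$. Hence $Z_0\ge m^{-k-1}/(4R)$ for $\frac34\le x\le\frac54$, and $\Phi(\frac12)\ge m^{-Ck}$.

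Finally, all gates take values at most $m^C$. The forms added to the clock circuit have norm $m^{O(k)}$ and occur only on levels above $k$. So the weight is $m^C$.
\end{proof}

\subsection{Regime-switching markets that run a circuit}

\begin{prop}\label{simulate}
Consider a circuit of depth $D$ and weight $W$, and a signal $Y=\ell(X)$ of level $D$ with $\|\ell\|\le W^D$. Let $n:=28D^2|G|$. There are a market in $\M_n$, a vector $\theta\in\R^n$, a constant $|\alpha|\le C$, and a continuous increasing function $s$ with $s(0)=0$ and $\frac12\le s(1)\le1$, such that
\[
\sup_{0\le t\le1}\bigl|e^{\alpha t}\,\theta\cdot v(t)-Y(s(t))\bigr|\le\frac{W^{-D}}{16},\qquad\log\sum_i|\theta_i|\le C2^D(D^2+\log W).
\]
The market, $\theta$ and $\alpha$ can be computed to $b$ digits in time polynomial in $b$, $2^D$, $\log W$ and the length of the description of the circuit and of $\ell$.
\end{prop}

\begin{proof}
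\emph{Step 1: the gain from trading at a kink.} Choose $p\in\{0,1\}$ with $\delta_p>0$. Let $\sigma:=1-2p$, the direction that leads from $p$ into $[0,1]$. Fix rationals $\nu_y>0$ with $\sum\nu_y=1$ and $\sum\nu_yy=0$. Put $\omega_y:=\nu_y(1+py)^{1-\gamma}$ and, for $A,B>0$,
\[
J(\pi;A,B):=A\sum_{\sigma y>0}\omega_y(1+\pi y)^\gamma+B\sum_{\sigma y<0}\omega_y(1+\pi y)^\gamma.
\]
Then $J(p;A,A)=A$. The function $J/\gamma$ has negative second derivative in $\pi$, and
\begin{equation}\label{slope}
\gamma^{-1}\partial_\pi J(p;A,B)=\tfrac12\sigma(A-B)\sum_y\nu_y|y|.
\end{equation}
For small $|x|$ define
\[
\psi(x):=|\gamma|\max_{0\le\pi\le1}\gamma^{-1}\bigl[J(\pi;1+x,1-x)-J(p;1+x,1-x)\bigr].
\]
By \eqref{slope}, $\psi(x)=0$ for $x\le0$. For small $x>0$ the maximizer is interior. The implicit function theorem then gives a convergent expansion $\psi(x)=\sum_{e\ge2}\psi_ex^e$ with $\psi_2>0$.

We remove the higher terms by Richardson extrapolation. Let $q:=14D^2$ and $c_l:=(-1)^{l-1}\binom ql\,l^{-2}$ for $1\le l\le q$. Then $\sum_lc_ll^e$ equals $1$ for $e=2$ and $0$ for $3\le e\le q+1$. Also $\sum_l|c_l|l^2\le2^q$. Therefore, when $q|x|$ is below a fixed constant,
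\begin{equation}\label{richardson}
\Bigl|\sum_{l=1}^qc_l\psi(lx)-\psi_2x_+^2\Bigr|\le(Cq|x|)^q\,\psi_2x_+^2.
\end{equation}

\emph{Step 2: the market.} The regimes are the $n$ triples $(j,l,\pm)$ with $j\in G$ and $1\le l\le q$. For $u\in\R^n$ let $\bar u$ be the mean of its coordinates. For $j\in G_d$ and $i=(j,l,\pm)$, put $N_d:=nq2^{q+1}W^d$ and define the linear forms in $u$
\[
z_j:=\sum_{l'=1}^qc_{l'}(u_{j,l',+}-u_{j,l',-}),\qquad\xi_j:=\frac{\ell_j(z)}{N_d},\qquad A_i:=\bar u+l\xi_j,\qquad B_i:=\bar u-l\xi_j.
\]
The coefficients of $q\xi_j$ sum to zero, each is at most $1/(2n)$ in absolute value, and $\|q\xi_j\|\le1/n$. So the coefficients $(A_{ii'})_{i'}$ of $A_i$ and $(B_{ii'})_{i'}$ of $B_i$ are probability vectors with entries at least $1/(2n)$.

Let $\eta:=1/(C_2W)$, with $C_2$ a large constant. Define amplitudes by
\[
a_0:=\eta,\qquad a_d:=\psi_2a_{d-1}^2/N_d^2,
\]
so that $a_d\le\eta$. Let $u^0_{j,1,+}:=1+a_dx_j/q$ for $j\in G_d$, and let all other coordinates of $u^0$ be $1$. Since $c_1=q$, we have $z_j(u^0)=a_dx_j$. The intensities are
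\[
\lambda_{ii'}(y):=\omega_y\frac{u^0_{i'}}{u^0_i}\times\begin{cases}A_{ii'},&\sigma y>0,\\ B_{ii'},&\sigma y<0.\end{cases}
\]
Call $(j,l,\pm)$ \emph{active} if its sign is that of $\gamma$, and \emph{passive} otherwise. Let $\delta:=\frac12\min(\delta_p,1)$. Set $\mu_i-r_i:=0$ in active regimes and $\mu_i-r_i:=-\sigma\delta$ in passive ones. Finally put $\alpha:=\sum_y\omega_y-\gamma$, and determine $r_i$ from
\[
\gamma\rho_i(p)=\lambda_i-\alpha.
\]
We have $\sum_{i'}\lambda_{ii'}(y)=\omega_y(1+O(\eta))$, and hence $\rho_i(p)=1+O(\eta)$. So $r_i,\mu_i\in[\frac14,2]$, and \eqref{stand} holds with room to spare.

\emph{Step 3: the dynamics.} Put $u_i(t):=e^{(\alpha-1)t}u_i^0v_i(t)$. Then \eqref{ode} becomes
\begin{equation}\label{ueq}
u_i'=-u_i+\gamma\max_{\pi\in\Pi}\bigl\{(\rho_i(\pi)-\rho_i(p))u_i+\gamma^{-1}J(\pi;A_i,B_i)\bigr\},\qquad u(0)=u^0.
\end{equation}
The difference $\rho_i(\pi)-\rho_i(p)$ equals $g(\pi)$ in active regimes, and it is at most $-\delta|\pi-p|$ in passive ones. By \eqref{slope}, every positive constant vector is an equilibrium of \eqref{ueq}. The system is cooperative, so $|u_i(t)-1|\le\eta$ for all $i$ and $t$. In particular $q|\xi_j|/\bar u\le\eta$, and the slope \eqref{slope} is $O(\eta)$.

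In a passive regime the maximizer in \eqref{ueq} is therefore $p$. In an active regime it is within $O(\eta)$ of $p$. It does not leave $[0,1]$, because the marginal cost $\delta_pu_i$ of doing so exceeds the slope. These two conclusions are where we use $\delta_p>0$. For $i=(j,l,\pm)$ we obtain
\[
u_i'=-u_i+J(p;A_i,B_i)+\mathbf 1_{\{i\text{ active}\}}\operatorname{sgn}(\gamma)\,\bar u\,\psi(l\xi_j/\bar u).
\]
The term $J(p;A_i,B_i)$ is the same for both signs, so it cancels in $z_j$. By \eqref{richardson} and the choice of $\eta$,
\[
z_j'=-z_j+\frac{\psi_2}{\bar u}(\xi_j)_+^2\,(1+\epsilon_j),\qquad|\epsilon_j(t)|\le W^{-q}.
\]
The factor $1/\bar u$ is common to all gates, so a single change of time removes it. Let
\[
s(t):=\int_0^t\frac{e^{-t'}}{\bar u(t')}\,dt',\qquad z_j(t)=:a_de^{-t}\tilde X_j(s(t)),\quad j\in G_d.
\]
Then $s(1)=1-e^{-1}+O(\eta)\in[\frac12,1]$. By the definition of $a_d$,
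\[
\frac{d\tilde X_j}{ds}=\ell_j(\tilde X)_+^2\,(1+\epsilon_j),\qquad\tilde X_j(0)=x_j.
\]

\emph{Step 4: errors and amplitudes.} Let $e_d:=\max_{j\in G_d}\sup_{[0,s(1)]}|\tilde X_j-X_j|$, so $e_0=0$. If $e_{d-1}\le1$, then $|\ell_j(X)|$ and $|\ell_j(\tilde X)|$ are at most $2W^{2D}$ for $j\in G_d$, and they differ by at most $W^De_{d-1}$. Hence $e_d\le4W^{4D}(e_{d-1}+W^{-q})$, and so
\[
e_d+W^{-q}\le W^{7D}(e_{d-1}+W^{-q}).
\]
By induction $e_d\le W^{7Dd-q}\le W^{-7D^2}$ for all $d\le D$.

Define $\theta$ by $\theta\cdot v:=a_D^{-1}\ell\bigl(z((u_i^0v_i)_i)\bigr)$. Then $e^{\alpha t}\theta\cdot v(t)=\ell(\tilde X(s(t)))$, which is within $W^De_D\le W^{-D}/16$ of $Y(s(t))$. Moreover $\sum_i|\theta_i|\le2^{q+2}W^D/a_D$. Since $\log N_d\le C(D^2+d\log W)$,
\[
\log\frac1{a_D}=2^D\Bigl(\log\frac1\eta+\sum_{d=1}^D2^{-d}\log\frac{N_d^2}{\psi_2}\Bigr)\le C2^D(D^2+\log W).
\]
All parameters are given by explicit arithmetic expressions in the circuit data and the fixed algebraic numbers $\omega_y,\psi_2$. This gives the claim on computation.
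\end{proof}

\subsection{Proof of the lower bounds}

We apply Proposition \ref{simulate} to the signals $Y=T_k$ of Lemma \ref{clock} and $Y=\Phi$ of Lemma \ref{sat}, with $k\le m$. In both cases $D\le k+4$ and $W=m^C$. We take the exponent in $W$ so large that $T_k$ has norm at most $W^D$ and that the bound $m^{-Ck}$ of Lemma \ref{sat} is at least $W^{-D}$. Then there is a constant $C_3$ with the following two properties. The number of regimes lies between $m$ and $C_3k^4m$. If $f(t)$ is within $2^{-b_*}$ of $v(t)$, where
\[
b_*:=C_32^k(k^2+\log m),
\]
then
\begin{equation}\label{read}
\bigl|e^{\alpha t}\theta\cdot f(t)-Y(s(t))\bigr|\le W^{-D}/8.
\end{equation}
With $C_3$ large enough, this remains true after rounding the market to $O(b_*)$ digits.

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $Y=T_k$. At the $m^k/2$ points $(l+\frac12)m^{-k}$ of $[0,\frac12]$, the clock alternates in sign and has absolute value at least $\frac14$. Let $f$ be a formula with error at most $2^{-b_*}$. By \eqref{read}, $\theta\cdot f$ alternates in sign at $m^k/2$ points of $[0,1]$.

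A non-zero function $\sum_aP_a(T)e^{aT}$ with distinct real exponents has fewer than $\sum_a(1+\deg P_a)$ real zeros \cite[Part V, Problem 75]{PS}. So the number of alternation points in an interval of the formula is at most the contribution of that interval to the size. Consequently
\begin{equation}\label{size}
\operatorname{size}(f)\ge m^k/2.
\end{equation}
For bounded $\kappa$ the assertion is trivial if $C$ is large, so assume that $k:=\lfloor\log(\kappa/2C_3)\rfloor\ge1$. Let $m$ be the largest even integer with $C_3k^4m\le n$. For large $n$ we have $b_*\le\kappa\log n$ and $m^k/2\ge n^{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Take the same $k$; again we may assume that it exceeds any given constant. Suppose that $v(1)$ can be computed within $n^{-\kappa}$ in time $O(n^{k-1})$. Consider a CNF with a large number $N$ of variables and polynomially many clauses. Lemma \ref{sat} applies, and the market for $\Phi$ has $m\le n\le Ck^42^{N/k}$ regimes. Also $b_*\le\kappa\log n$. The market, $\theta$ and $\alpha$ are computed in time $n^C$, with $C$ independent of $k$.

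Since $s(1)\ge\frac12$, the number $\Phi(s(1))$ is $0$ if the CNF is unsatisfiable and at least $W^{-D}$ otherwise. By \eqref{read}, the approximation of $v(1)$ tells these cases apart. The total time is $O(2^{(1-1/k)N})$, whatever the clause width. This contradicts SETH.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(d)]
The upper bounds are part (a) with $b=n$. For the lower bound on size, take $k:=\lfloor\frac12\log n\rfloor$ and $m$ as in the proof of (b). Then $b_*=O(\sqrt n\log^2n)\le n$ for large $n$, and \eqref{size} gives size at least $n^{(1/2-o(1))\log n}$.

For the lower bound on time, apply Lemma \ref{sat} to a 3-CNF with $N$ variables and $k:=\lfloor\sqrt N/2\rfloor$. The market has $2^{2\sqrt N}\le n\le2^{O(\sqrt N)}$ regimes, and $b_*=O(N2^{\sqrt N/2})\le n$ for large $N$. An algorithm for $v(1)$ with error $2^{-n}$ and running time $n^{o(\log n)}$ would thus decide 3-SAT in time $2^{o(N)}$. This contradicts ETH.
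\end{proof}

\end{document}
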